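# THE COMPLEXITY OF ELIMINATING NEGATIVE CUTS IN NETWORK SYNCHRONIZATION

Claude

*Autonomous unpublished manuscript*

In periodic network synchronization one assigns potentials to the nodes of a graph so as to minimize a sum of arc losses, each a periodic function of an offset. Hassin's local search stops when no cut is negative. For smooth losses this only asks that the marginal losses form a circulation, so saddle points and maxima qualify too. We prove that meeting this condition, to a tolerance given in binary, is PLS-complete. This holds even when every node has degree at most three and every loss is a trigonometric polynomial of degree at most an absolute constant. For piecewise linear losses, with no nondegeneracy assumption, the task is NP-hard.

*Subject classifications:* Analysis of algorithms: complexity of local search. Networks: synchronization of node variables.

---

This paper examines the stopping condition of a local search method for *network synchronization*. The data are a graph $G=(N,A)$ and a periodic loss function $f_{ij}$ for each arc. Potentials $u_i$ are sought that make $\sum_{(i,j)\in A}f_{ij}(u_j-u_i)$ small. Hassin (1996), motivated by traffic signals, showed that a descent direction exists only if there is a *negative cut*, a set of nodes whose potentials can profitably be raised together. His algorithm moves such sets until none is left.

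We ask how hard it is to reach this state, by any method. The question is most interesting for smooth losses, such as the sinusoids used for signal offsets by Coogan et al. (2017). A most negative cut is then found by inspection, and the stopping condition is very weak: it holds at every equilibrium, stable or not, of the associated network of coupled oscillators.

The natural benchmark is the class PLS of local search problems (Johnson et al. 1988). Finding a locally maximum cut is complete for this class (Schäffer and Yannakakis 1991). Finding a first-order point of a smooth function on a box lies in the subclass CLS = PPAD ∩ PLS (Fearnley et al. 2023), and is CLS-complete for explicit polynomials (Babichenko and Rubinstein 2021), even quadratic ones (Fearnley et al. 2024).

The closest earlier result is that of Hollender and Zampetakis (2023). They proved that finding a stationary point of a bounded smooth function on the plane is PLS-complete. Their objective is given by a Turing machine and has no network structure. Other hardness results concern second-order points (Kontogiannis et al. 2026), polynomials on unbounded domains (Ahmadi and Hall 2026), or nontrivial stable equilibria of oscillator networks (Taylor 2015).

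We show that the full difficulty of PLS is already present in an explicit sum of functions of differences, with a bounded number of harmonics. The obstacle is that the solver may choose any equilibrium. Every group of auxiliary nodes in a reduction has a maximum and saddle points as well as a minimum, and it responds differently at each. Our main tool is a fixed five-node network that transmits the same interaction at all of its equilibria.

We first formulate the problem and state its complexity. We then prove hardness for objectives that contain terms in three potentials, construct the five-node network, and use it to remove these terms.

## 1. A MATHEMATICAL FORMULATION

Unless stated otherwise the period is $2\pi$, and $\mathbb T=\mathbb R/2\pi\mathbb Z$. Let

$$F(u)=\sum_{(i,j)\in A}f_{ij}(u_j-u_i),$$

and for $M\subseteq N$ let $I(M)$ be the one-sided derivative of $F$ when all the potentials in $M$ are raised at unit rate. We call $u$ *$\epsilon$-balanced* if $I(M)\ge-\epsilon$ for every $M$. Hassin's stopping condition is the case $\epsilon=0$.

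For smooth losses, $\partial F/\partial u_i$ is the net inflow at $i$ when each arc carries its marginal loss $f'_{ij}(u_j-u_i)$. Moreover,

$$I(M)=\sum_{i\in M}\frac{\partial F}{\partial u_i}=-I(N\setminus M).\tag{1}$$

A point is *$\delta$-stationary* for a function if all the partial derivatives there are at most $\delta$ in absolute value. By (1), an $\epsilon$-balanced point is $\epsilon$-stationary, and an $(\epsilon/|N|)$-stationary point is $\epsilon$-balanced.

For a fixed integer $D$ we consider the following problem.

**Problem $\mathrm B_D$.** The input is a graph, a rational $\epsilon>0$, and losses

$$f_e(\Delta)=\sum_{k=1}^D(a_{ek}\cos k\Delta+b_{ek}\sin k\Delta),\qquad e\in A,$$

with rational coefficients. All numbers are given in binary. Find an $\epsilon$-balanced vector $u$, specified by rational points $(\cos u_i,\sin u_i)$.

We use the following conventions in reductions. A quantity is *moderate* if it has an efficiently computable bound that is at most exponential in a polynomial of the input length. A trigonometric polynomial in several variables is given by a list of its terms, with frequencies in binary. Intermediate coefficients may be irrational, provided that $b$ bits can be computed in time polynomial in $b$ and the input length. They can always be rounded: if two gradients differ by at most $\delta/2$, a $(\delta/2)$-stationary point of one function is $\delta$-stationary for the other.

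## 2. COMPLEXITY OF THE PROBLEM

Our main result is the following.

**Theorem 1.** *There is an absolute constant $D$ such that Problem $\mathrm B_D$ is PLS-complete, even on graphs of maximum degree three.*

Membership in PLS is routine. Let $B\ge1$ bound $|F|$ and all $|\partial^2F/\partial u_i^2|$, let $\gamma=\epsilon/|N|$, and take an integer $\nu\ge4B/\gamma$. Restrict $(\cos u_i,\sin u_i)$ to the points $\pm(1-t^2,2t)/(1+t^2)$, where $t\in[-1,1]$ is a multiple of $1/\nu$. Consecutive angles differ by between $1/\nu$ and $2/\nu$. If $|\partial F/\partial u_i|>\gamma$, moving $u_i$ to one of the two adjacent angles reduces $F$ by at least $\gamma/\nu-2B/\nu^2\ge\gamma/(2\nu)$. Hence a local minimum of the integer cost $\lfloor2\nu F/\gamma\rfloor$ under such moves solves the problem. This search takes a number of steps polynomial in $|N|$, $B$ and $1/\epsilon$, so the binary encoding in Theorem 1 is essential. Hardness is proved in Sections 3–5.

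The theorem has a consequence for modeling. Hassin notes that a periodic problem can be written with bounds $0\le u_i\le2\pi$. This preserves the optimal value, but a node at a bound then has to be balanced in one direction only. After the losses are replaced by Taylor polynomials, finding an approximate first-order point of the bounded problem is in CLS by Fearnley et al. (2023). Thus, unless PLS ⊆ PPAD, the periodic problem cannot be reduced to the bounded one.

Hassin's algorithm is stated for piecewise linear losses. Its search for a negative cut is exact when the arcs that are at breakpoints form a forest, and he enforces this by breaking ties. Without such a device the stopping condition is harder still.

**Theorem 2.** *Finding a vector with no negative cut is NP-hard for periodic piecewise linear losses with two breakpoints per period.*

**Proof.** Take an instance of the maximum cut problem on a connected graph with edges $1,\dots,q$, and give edge $e$ the weight $w_e=2^{q+1}+2^e$. Distinct edge sets have distinct weights, and a cut of maximum weight has maximum cardinality. Let $w(S)$ be the weight of the cut defined by $S\subseteq N$. Use period 2, and let $f_e(\Delta)$ be $-w_e$ times the distance from $\Delta$ to $2\mathbb Z$.

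Put $S_\theta=\{i\mid u_i\in(\theta,\theta+1]\bmod2\}$. As in the rounding argument of Goemans and Williamson (1995),

$$F(u)=-\int_0^1w(S_\theta)\,d\theta,$$

and the integrand has period 1.

Suppose that $u$ has no negative cut. Let $M$ be the set of all nodes whose potentials are congruent to $u_1$ modulo 1. Moving $M$ slightly moves one jump of the integrand. Therefore $I(M)=-I(N\setminus M)$, and this number is the size of the jump, which must then be zero. The sets $S_\theta$ on the two sides of the jump differ exactly by $M$. If $M\ne N$, they define different edge sets and the jump is not zero. Hence $M=N$.

After a translation, $u$ is the indicator vector of a set $S$. For every $M'\subseteq N$ we now have $0\le I(M')=w(S)-w(S\triangle M')$, so $S$ defines a maximum cut. ∎

The reduction for Theorem 1 starts from the following result. It is Theorem 3.1 of Hollender and Zampetakis (2023), together with the fact that their hard instances are periodic in both coordinates (see their Section 3.2). We have rescaled the period.

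**Theorem 3** (Hollender and Zampetakis). *It is PLS-hard to find an $\epsilon$-stationary point of a continuously differentiable function $f:\mathbb T^2\to\mathbb R$, given $\epsilon$ and $L\ge1$ in binary and a polynomial-time procedure that evaluates $f$ and $\nabla f$ to any requested accuracy. This holds under the promise that $L$ bounds $|f|$, $\|\nabla f\|$ and the Lipschitz constant of $\nabla f$.*

## 3. PERIODIC CIRCUITS

A *circuit* has a constant angle $y_0=0$, input angles $y_1,\dots,y_q$, and *gates*

$$y_k=\varphi_k(y_0,\dots,y_{k-1}),\qquad k=q+1,\dots,t.$$

Each $\varphi_k$ is either a real trigonometric polynomial or a *reflection* $2y_i-y_j$. The circuit also has an *output*, a real trigonometric polynomial $P(y_1,\dots,y_t)$. Substituting the gates into $P$ gives the *value* $g(y_1,\dots,y_q)$ of the circuit.

Enforcing gates by heavy penalties is a standard idea (see Fearnley et al. 2024). Here a penalty has to work at its maximum as well as at its minimum, and we arrange this by using half angles. With $z_0=0$, let

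$$E(z)=W\sum_{k>q}\cos\bigl(z_k-\tfrac12\varphi_k(2z)\bigr)+P(2z).\tag{2}$$

For a reflection, $\frac12\varphi_k(2z)$ means $2z_i-z_j$. Thus $E$ is well defined on $\mathbb T^t$.

**Lemma 1.** *Given a circuit and $\delta\in(0,1]$, one can compute moderate integers $W\ge2$ and $1/\delta'$ such that, whenever $z$ is $\delta'$-stationary for $E$, the point $(2z_1,\dots,2z_q)$ is $\delta$-stationary for $g$.*

**Proof.** Use the coordinates $x=(z_1,\dots,z_q)$ and $\xi_k=z_k-\frac12\varphi_k(2z)$, $k>q$. This is a triangular diffeomorphism of $\mathbb T^t$, and its inverse is computed by the recursion $z_k=\xi_k+\frac12\varphi_k(2z)$.

Let $A_k$ and $B_k$ bound the first and second partial derivatives of $z_1,\dots,z_k$ in the new coordinates. The chain rule allows $A_k=1+CA_{k-1}$ and $B_k=C(B_{k-1}+A_{k-1}^2)$ with $C$ moderate. Hence $A_t$ and $B_t$ are moderate.

In the new coordinates,

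$$E=W\sum_{k>q}\cos\xi_k+\Gamma(x,\xi),$$

where $\Gamma$ does not depend on $W$. Choose a moderate $B\ge\max\{1,tA_t\}$ that bounds the first and second partial derivatives of $\Gamma$. The angles $y=2z$ satisfy $y_k=\varphi_k(y)+2\xi_k$. Therefore $\Gamma(x,\xi)=g(2x)$ whenever every $\xi_k$ is a multiple of $\pi$.

Take $\delta'\le\delta/(2B)$. A $\delta'$-stationary point is $(\delta/2)$-stationary in the new coordinates. It follows that $W|\sin\xi_k|\le2B$, so each $\xi_k$ is within $\pi B/W$ of a multiple of $\pi$. Each component of $2\nabla g(2x)$ is then at most $\delta/2+\pi tB^2/W$ in absolute value. Any $W\ge2\pi tB^2/\delta$ will do. ∎

We next convert the function of Theorem 3 into a circuit. Binary digits cannot be extracted continuously, so we use the familiar device of averaging over shifted grids.

**Lemma 2.** *Given $f$ and $\epsilon$ as in Theorem 3, one can construct in polynomial time a circuit with two inputs whose value satisfies $\|\nabla g-\nabla f\|_\infty\le\epsilon/2$ everywhere. Each gate is bounded by $\pi/2$ and is a polynomial of degree at most two in the sines and cosines of at most two integer multiples of earlier angles.*

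**Proof.** Let $n$ be at least the length of the instance and large enough that $L\le2^n$. Its value is fixed at the end. Put $h=2\pi/2^n$. For $\sigma\in\{0,1\}^2$, the lines $x_l\in\sigma_lh/2+h\mathbb Z$, $l=1,2$, divide $\mathbb T^2$ into cells. Call $x$ *good for $\sigma$* if its distance from each of these lines exceeds $h/6$.

*Local approximations.* On the cell with center $c$, the function

$$f(c)+\sum_{l=1}^2\partial_lf(c)\sin(x_l-c_l)$$

approximates $f$ within $O(L4^{-n})$, and its gradient approximates $\nabla f$ within $O(L2^{-n})$. It is a linear combination of $1$, $\cos x_l$ and $\sin x_l$. Approximate each of the five coefficients within $O(4^{-n})$ by a sum $\sum_{j=-2n}^{n-1}\pm2^j$.

This gives an approximation with the same error bounds, of the form $\sum_{j=1}^{15n}\beta_j\tau_j(x)$. The functions $\tau_j$ do not depend on the cell, and they and their gradients are at most $2^n$. The signs $\beta_j=\pm1$ are computed from the binary address of the cell by a Boolean circuit of NAND gates, of size polynomial in $n$.

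*The gates.* Represent a sign $\pm1$ by the angle $\pm\pi/2$. The address of the cell containing $x$ is given by the signs of

$$\sin\bigl(2^j(x_l-\sigma_lh/2)\bigr),\qquad0\le j<n,\quad l=1,2.$$

If $x$ is good for $\sigma$, these numbers are at least $2^{-n-1}$ in absolute value. Create a gate equal to $\pi/2$ times each of them, and apply $\rho(y)=\frac\pi2\sin y$ repeatedly. The map $\rho$ is odd and increasing on $[-\pi/2,\pi/2]$, fixes the endpoints, and satisfies $\rho(y)\ge1.1y$ on $[0,\pi/2-1/4]$. After $O(n)$ applications, each angle is therefore within $1/4$ of its correct value.

Simulate NAND by the gate

$$\tfrac\pi4(1-\sin y-\sin y'-\sin y\sin y').$$

If its arguments have errors at most $1/4$, their sines have errors at most $1/32$, and the gate has error at most $\pi/32<1/4$. Let $S$ be the depth of the construction so far. Every angle has gradient at most $2^{n+1}4^S$ with respect to $x$.

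Now apply $\rho$ another $r=2S+10n$ times to the angle representing $\beta_j$, and let $b_{\sigma j}(x)$ be the sine of the result. Within $1/4$ of $\pm\pi/2$ we have $|\rho'|\le1/2$. Consequently

$$|b_{\sigma j}-\beta_j|\le2^{-8n},\qquad\|\nabla b_{\sigma j}\|_\infty\le2^{-8n}\qquad\text{if }x\text{ is good for }\sigma.$$

At every $x$ we have $|b_{\sigma j}|\le1$ and $\|\nabla b_{\sigma j}\|_\infty\le2^{n+1}4^{S+r}$. Put $g_\sigma=\sum_jb_{\sigma j}\tau_j$.

*The output.* For an odd integer $R$, let $\omega(\theta)$ be the probability of a majority of successes in $R$ independent trials with success probability $p=(1-\cos\theta)/2$. This is a trigonometric polynomial of degree $R$ with values in $[0,1]$. It satisfies $\omega(\theta)+\omega(\theta+\pi)=1$, and $|\omega'|\le R$ by Bernstein's inequality. Also,

$$\frac{d\omega}{dp}=R\binom{R-1}{(R-1)/2}\bigl(p(1-p)\bigr)^{(R-1)/2}.$$

Thus $\omega$ and $|\omega'|$ are at most $R(3/4)^{(R-1)/2}$ when $\cos\theta\ge1/2$.

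Let $\omega_\sigma(x)=\prod_l\omega(2^nx_l-\sigma_l\pi)$, and take $\sum_\sigma\omega_\sigma g_\sigma$ as the output. It is a trigonometric polynomial in the inputs and gates with $O(R^2n)$ terms. Since $\sum_\sigma\omega_\sigma=1$,

$$g-f=\sum_\sigma\omega_\sigma(g_\sigma-f).$$

If $x$ is good for $\sigma$, the gradient of the corresponding term is

$$O(R2^n\cdot L4^{-n}+L2^{-n})=O(RL2^{-n}).$$

Otherwise $\cos(2^nx_l-\sigma_l\pi)\ge1/2$ for some $l$, and the gradient is at most $2^{O(n+S+r)}R(3/4)^{R/2}$. This is below $2^{-n}$ for a suitable $R=O(n+S+r)$.

As $R$ is polynomial in $n$, a value of $n$ polynomial in the length of the instance makes the total error at most $\epsilon/2$. ∎

**Lemma 3.** *It is PLS-hard to find a $\delta$-stationary point of a function of the form*

$$E(z)=W\sum_{(i,j,k)\in\mathcal R}\cos(z_j+z_k-2z_i)+\sum_k(a_k\cos2z_k+b_k\sin2z_k),\tag{3}$$

*where $z_0=0$, $\mathcal R$ is a list of triples, and $W\ge2$, $a_k$, $b_k$ and $\delta$ are rational.*

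**Proof.** Apply Lemma 1 to the circuit of Lemma 2. Each penalty in (2) has the form $\cos z_k\cos\psi+\sin z_k\sin\psi$, where $|\psi|\le1$ and $\nabla\psi$ is moderate. Replace $\cos\psi$ and $\sin\psi$ by their Taylor polynomials of order $d$. Each penalty becomes a trigonometric polynomial with $O(d^2)$ terms, and the gradient of (2) changes by at most a moderate number divided by $d!$.

A polynomially bounded $d$, followed by rounding, therefore reduces the problem of Theorem 3 to finding an approximate stationary point of an explicit trigonometric polynomial

$$T(x)=\sum_\nu\bigl(a_\nu\cos(\nu\cdot x)+b_\nu\sin(\nu\cdot x)\bigr).$$

Reflections can double an angle, as $2y_i-y_0$, and negate it, as $2y_0-y_j$. They can therefore also form $y_j+2y_i$. Using the binary expansion of $\nu$, polynomially many reflections compute $2\nu\cdot x$. Hence $T(2x)$ is the value of a circuit whose gates are all reflections and whose output is a sum of terms $a\cos y_k+b\sin y_k$. A second application of Lemma 1 gives (3). ∎

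## 4. THE EQUILIBRIA OF A FIVE-NODE NETWORK

It remains to produce the term $\cos(z_j+z_k-2z_i)$ from functions of differences. We use a second-order effect, in the spirit of the perturbation gadgets of Kempe et al. (2006). Those gadgets need to work only near a ground state, whereas ours must work at every equilibrium.

Suppose that strong arcs hold some auxiliary nodes near a critical point with Hessian $H$, and that the rest of the network exerts a force $\phi$ on them. To leading order they contribute $-\frac12\phi^{\mathsf T}H^{-1}\phi$ to the objective. This is negative at a minimum and positive at a maximum, so it cannot be the same at both. However, it can be the same *up to a constant* if $\phi$ has constant length and the matrices $H^{-1}$ differ by multiples of the identity. We shall arrange both properties.

Let

$$Q=\begin{pmatrix}0&0&2&0\\0&0&0&-1\\2&0&0&0\\0&-1&0&0\end{pmatrix},\qquad H_\iota=(\lambda_\iota\mathrm{Id}-Q)^{-1},$$

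where $(\lambda_0,\dots,\lambda_4)=(3,\frac32,0,-\frac32,-3)$. The eigenvalues of $Q$ are $\pm1$ and $\pm2$. Hence $H_\iota$ has *index* $\iota$, that is, exactly $\iota$ negative eigenvalues.

A *cluster* is a function on $\mathbb T^4$ of the form

$$\Phi(w)=\sum_{0\le v<v'\le4}\psi_{vv'}(w_{v'}-w_v),\qquad w_0=0,$$

where the $\psi_{vv'}$ are trigonometric polynomials. It is the objective of a synchronization problem on five nodes.

**Lemma 4.** *There are an integer $m\ge1$ and a cluster with real algebraic coefficients that has exactly sixteen critical points. All of them lie in $(2\pi/m)\mathbb Z^4$, and the Hessian at each is one of $H_0,\dots,H_4$.*

**Proof.** We repeatedly use a standard fact. If all the critical points of a function on a torus are nondegenerate, then a sufficiently $C^2$-small perturbation has one nondegenerate critical point near each of them, and no others.

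*Separating the offsets.* Consider the cluster

$$\sum_{v=1}^4\cos w_v+\tau\Bigl[\sum_{1\le v<v'\le4}J_{vv'}\sin(w_v-w_{v'})+\tfrac12\sum_{v=1}^4J_{vv}\sin2w_v\Bigr],$$

and put $J_{v'v}=-J_{vv'}$ for $v<v'$. For $\tau=0$ the critical points are the sixteen points of $\{0,\pi\}^4$. Label each by its vector $s\in\{\pm1\}^4$ of cosines. At the point $s$, the $v$th partial derivative of the bracket is $s_v(Js)_v$, and the Hessian of the first sum is $-\mathrm{diag}(s)$. For small $\tau$ this critical point therefore moves by $\tau Js+O(\tau^2)$.

Let $J_v$ be the $v$th row of $J$, and let $J_0=0$. For $v\ne v'$ and $s\ne s'$, the expression $(J_v-J_{v'})\cdot(s-s')$ is a nonzero linear form in the ten free entries of $J$. Indeed, if $v,v'\ge1$, then each component of $s-s'$ occurs, up to sign, as the coefficient of $J_{vv}$, of $J_{v'v'}$, or of some $J_{vl}$ with $l\notin\{v,v'\}$. The case where one index is zero is immediate.

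Choose $J$ so that none of these finitely many forms vanishes, and then choose $\tau>0$ small. The resulting cluster $\Phi$ has sixteen nondegenerate critical points, and they are *separated*: for each pair $v<v'$, the offset $w_{v'}-w_v$ takes sixteen distinct values at them.

*Making the points rational.* Near each critical point $p$ choose $p'\in2\pi\mathbb Q^4$. The derivative of a trigonometric polynomial of degree sixteen can be prescribed at sixteen distinct points, by the Vandermonde determinant. We can therefore add to $\Phi$ a function $\sum_v\chi_v(w_v)$ with $\chi_v'(p'_v)=-\partial_v\Phi(p')$ for all $v$ and $p'$.

As the points $p'$ approach the points $p$, the prescribed values tend to zero and the interpolation points stay apart. The added function can thus be made arbitrarily $C^2$-small. We obtain a cluster whose critical set $X$ consists of sixteen separated nondegenerate points of $(2\pi/m)\mathbb Z^4$, for some $m$. From now on $X$ and $m$ are fixed.

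*Prescribing the Hessians.* Let $e_1,\dots,e_4$ be the unit vectors, let $e_0=0$, and put $b_{vv'}=e_{v'}-e_v$. The ten matrices $b_{vv'}b_{vv'}^{\mathsf T}$ form a basis of the symmetric $4\times4$ matrices. By separation there is a constant $\kappa$, depending only on $X$, with the following property. For any symmetric matrices $Z_p$, $p\in X$, of norm at most $\eta$, there are trigonometric polynomials $\ell_{vv'}$ such that

$$\sum_{v<v'}\ell_{vv'}(p_{v'}-p_v)\,b_{vv'}b_{vv'}^{\mathsf T}=Z_p\quad(p\in X),\qquad\sum_{v<v'}\bigl(\|\ell_{vv'}\|_\infty+\|\ell'_{vv'}\|_\infty\bigr)\le\kappa\eta.$$

For a positive multiple $\nu$ of $m$, let $\chi$ be the cluster with arc functions

$$\ell_{vv'}(\Delta)\,\frac{1-\cos\nu\Delta}{\nu^2}.$$

At $p\in X$ its gradient is zero and its Hessian is $Z_p$. If $\Delta$ is within $t$ of a multiple of $2\pi/\nu$, then both $|\sin\nu\Delta|/\nu$ and $(1-\cos\nu\Delta)/\nu^2$ are at most $\min\{t,2/\nu\}$. In the Euclidean norm this gives

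$$\|\nabla\chi(w)\|\le2\kappa\eta\min\{\mathrm{dist}(w,X),\,2/\nu\}.\tag{4}$$

Suppose that all singular values of the Hessians of $\Phi$ on $X$ are at least $\mu$, and that $\eta\le\mu/(8\kappa)$. In some neighborhood of $X$ we have $\|\nabla\Phi(w)\|\ge\frac\mu2\mathrm{dist}(w,X)$, and outside it $\|\nabla\Phi\|$ has a positive lower bound. By (4), for large $\nu$ the critical set of $\Phi+\chi$ is still $X$. Its Hessians have changed by the matrices $Z_p$. The permitted size of this change depends only on $\mu$ and $X$.

The nonsingular symmetric matrices of a given index form a path-connected set. Join the Hessian at each $p\in X$ to the matrix $H_\iota$ of the same index by a path in this set. The singular values along these sixteen paths have a common positive lower bound $\mu$. Finitely many steps of the above kind therefore produce the required Hessians.

*The coefficients.* Among clusters of the degree just obtained, the prescribed gradients and Hessians on $X$ are linear equations with real algebraic coefficients. Algebraic solutions are dense in the solution space. A sufficiently close one has no additional critical points. ∎

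Fix $\Phi$ and $m$ as in Lemma 4. Given nodes $i,j,k$, put $\alpha=u_j-u_i$ and $\beta=u_k-u_i$, and introduce four new nodes with potentials $u_i+w_1,\dots,u_i+w_4$. Define

$$C(w,\alpha,\beta)=\tfrac1m\bigl[\sin m(w_1-\alpha)+\cos m(w_2-\alpha)+\sin m(w_3-\beta)+\cos m(w_4-\beta)\bigr],$$

$$U_K(w,\alpha,\beta)=K^2\Phi(w)+K\bigl[C(w,\alpha,\beta)-C(0,\alpha,\beta)\bigr]-\tfrac12\cos m(\alpha-\beta).\tag{5}$$

Every term of $U_K$ depends on the difference of two potentials. Thus $U_K$ is a sum of arc losses whose degrees do not depend on $K$.

**Lemma 5.** *If $K\ge1$ and $\|\nabla_wU_K\|_\infty\le1$, then*

$$\nabla_{\alpha,\beta}U_K=\nabla_{\alpha,\beta}\bigl[\tfrac32\cos m(\alpha+\beta)\bigr]+O(1/K),$$

*where the implied constant is absolute.*

**Proof.** The hypothesis gives $\nabla\Phi(w)=O(1/K)$. The critical points of $\Phi$ are nondegenerate, so $\|\nabla\Phi\|$ is at least a constant times the distance to the nearest one. Hence $w=p+d/K$, where $p$ is a critical point and $d=O(1)$. Let $H_\iota$ be the Hessian at $p$.

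Since $mp\in2\pi\mathbb Z^4$, we have $C(p,\alpha,\beta)=C(0,\alpha,\beta)$ for all $\alpha,\beta$, and

$$\nabla_wC(p,\alpha,\beta)=\phi:=(\cos m\alpha,\ \sin m\alpha,\ \cos m\beta,\ \sin m\beta).$$

Taylor's formula gives $\nabla_wU_K=K(H_\iota d+\phi)+O(1)$, and therefore $d=-H_\iota^{-1}\phi+O(1/K)$. If $\partial$ denotes the partial derivative with respect to $\alpha$ or $\beta$, then

$$K\,\partial\bigl[C(w,\alpha,\beta)-C(0,\alpha,\beta)\bigr]=d\cdot\partial\phi+O(1/K)=-\tfrac12\,\partial\bigl(\phi^{\mathsf T}H_\iota^{-1}\phi\bigr)+O(1/K).$$

Now $\|\phi\|^2=2$, so

$$\phi^{\mathsf T}H_\iota^{-1}\phi=2\lambda_\iota-\phi^{\mathsf T}Q\phi=2\lambda_\iota-3\cos m(\alpha+\beta)-\cos m(\alpha-\beta).$$

The only term that depends on the choice of $p$ is a constant, and it disappears on differentiation. The contribution of $\cos m(\alpha-\beta)$ is canceled by the last term of (5). ∎

## 5. THE REDUCTION

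**Proof of Theorem 1.** Membership was shown in Section 2. For hardness, take an instance (3) with tolerance $\delta\le1$. Create a node for each variable, including $z_0$, and put $z_k=m(u_k-u_0)$. The terms of the second sum in (3) become losses of degree $2m$ on the arcs $(0,k)$. For each triple $(i,j,k)\in\mathcal R$, add four new nodes and the losses $\frac23WU_K$. Let $F$ be the resulting objective.

Suppose that $u$ is $(\delta/2)$-balanced. Use as coordinates the potentials of the original nodes and the vectors $w$ of the triples. Raising one $w_v$ raises a single node. Raising $u_i$ with all the vectors $w$ fixed raises node $i$ together with the new nodes of the triples whose first entry is $i$. Each partial derivative in these coordinates is thus of the form $I(M)$, and by (1) it is at most $\delta/2$ in absolute value.

Since $\frac23W\ge1$, Lemma 5 applies to every triple. Also $m(\alpha+\beta)=z_j+z_k-2z_i$. Hence, for every original node $k\ne0$,

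$$\frac{\partial F}{\partial u_k}=m\,\frac{\partial E}{\partial z_k}+O\bigl(W|\mathcal R|/K\bigr).$$

A moderate $K$ makes the error at most $\delta/2$, and then $z$ is $\delta$-stationary for $E$.

The coefficients of $\Phi$ are finitely many fixed algebraic numbers, so the coefficients of $F$ can be rounded in polynomial time, with a corresponding reduction of the tolerance. Every loss has degree at most $D_0=\max\{2m,\deg\Phi\}$. This proves hardness for $\mathrm B_{D_0}$.

To bound the node degrees, discard any loops and replace each node by a path of copies, one for each incident arc. Regard the first copy as an input of a circuit, and each later copy as the reflection $2y_i-y_i$ of its predecessor $y_i$. Let the output be the sum of the losses, each evaluated on its own two copies. The value of this circuit is $F$.

The corresponding function (2) is itself a synchronization objective. Consecutive copies are joined by the loss $W\cos\Delta$, each original arc has the loss $f_e(2\Delta)$, and the maximum node degree is three. Lemma 1 recovers from a balanced point of this network a point that is as nearly stationary for $F$ as we require. The theorem follows with $D=2D_0$.

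In every step, the recovered point is an integer linear function of the given angles. The final point of $\mathbb T^2$ can therefore be computed to the accuracy needed in Theorem 3. ∎

Hassin observed that the success of local search depends on the type of the losses. In the worst case, giving all the arcs one common shape does not help, provided that the shape contains enough harmonics.

**Theorem 4.** *Let $f$ be a fixed real analytic function of period $2\pi$ whose values can be computed to $b$ bits in time polynomial in $b$. Suppose that its Fourier coefficients of orders $1,\dots,D$ are nonzero. Then finding an $\epsilon$-balanced vector, with $\epsilon$ in binary, is PLS-hard for networks, with parallel arcs allowed, in which every loss has the form $w_ef(\Delta-\theta_e)$ with $w_e>0$ and $w_e$, $\theta_e/\pi$ rational.*

**Proof.** Let $g$ be a loss in an instance of $\mathrm B_D$. Define a real trigonometric polynomial $a$ of degree $D$ by $\hat a(k)=\hat g(k)/\hat f(k)$ for $1\le|k|\le D$, with a moderate constant term that makes $a\ge1$. By analyticity, the trapezoidal rule computes the numbers $\hat f(k)$ to the required accuracy in polynomial time.

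For $q>2D$, put $\theta_j=2\pi j/q$ and replace $g$ by the $q$ parallel losses in the sum

$$\frac1q\sum_{j=1}^qa(\theta_j)f(\Delta-\theta_j).$$

The $k$th Fourier coefficient of this sum is $\hat f(k)\sum_{k'\equiv k\,(\mathrm{mod}\,q)}\hat a(k')$. It equals $\hat g(k)$ for $0<|k|<q-D$. The coefficients of $f$ decay exponentially, so the derivative of the sum differs from $g'$ by at most a moderate number times $e^{-cq}$, for a constant $c>0$. A polynomially bounded $q$, followed by rounding of the weights, completes the reduction. ∎

For example, the theorem applies to $f(\Delta)=-e^{\cos\Delta}$.

## 6. SUMMARY

We determined how hard it is to meet the stopping condition of the negative cut approach. For piecewise linear losses with degeneracy allowed, it is NP-hard. For trigonometric losses with a sufficiently large constant number of harmonics, it is PLS-complete when the tolerance is given in binary. Equivalently, finding any approximate equilibrium of the oscillator network $\dot u=-\nabla F(u)$ is as hard as finding a locally maximum cut. Giving up stability does not lower the complexity class, whereas forbidding the potentials to wrap around the cycle places the problem in CLS.

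These are worst-case statements. The smooth instances use weights of very different magnitudes, and they do not conflict with the good computational experience reported by Hassin.

We did not estimate the constant $D$. The proof relies on higher harmonics, both to prescribe the Hessians in Lemma 4 and to make the sixteen equilibria look alike to the rest of the network. It does not settle the purely sinusoidal case $D=1$, or the case of planar networks.
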